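# When is a cumulative distribution network a product of small distribution functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cumulative distribution network (CDN) writes a joint distribution function as a product of nonnegative local functions. The usual way to make such a product valid is to take each factor to be a distribution function, so that the model is a maximum of independent local vectors. We ask whether every valid CDN can be rewritten in this form, and how many arguments the new factors need. For a connected network without nested scopes, the original scopes always suffice if and only if the network is a tree. Our main result allows arbitrary new scopes. Over any class of networks with real-valued variables, factors with a bounded number of arguments suffice if and only if the biconnected components have bounded size. Small treewidth does not help: a pairwise CDN of treewidth two on $n$ continuous variables can require a factor with $n-2$ arguments, and one on a single cycle can require more than $\log_2(n/6)$.

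## 1 Introduction

Huang and Frey [12] introduced CDNs as graphical models for a joint cumulative distribution function (CDF). They observed that a product of local functions is a CDF whenever the factors have the right limits and nonnegative mixed derivatives. Much subsequent work builds this sufficient condition into the model [1, 19]. The condition has a generative meaning: each function node draws an independent random vector, and each variable keeps the largest value that it receives.

For densities, requiring nonnegative potentials costs nothing, since absolute values repair any factorization. We ask the corresponding question for CDFs. If a CDF factorizes over a network, is it a product of CDFs on the same scopes? If not, is it at least a product of CDFs with few arguments each, placed wherever we like?

The closest earlier results come from two other settings. Kolipaka and Szegedy [14] and He et al. [10] study when Shearer's extremal events [18] can be generated by independent variables on a given dependency graph. They find that this is possible on trees and can fail on cycles. In our terms, this concerns binary variables whose neighbors are never both zero, with the scopes held fixed. For Gaussian vectors, with sums in place of maxima, independent components on the cliques of any chordal supergraph of the covariance graph suffice [5, Corollary 3.2]. There, treewidth bounds the size of the components.

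We show that CDNs behave differently. Any CDN can be split at a single separating variable, with no assumption of smoothness or positivity. Beyond that, every sufficiently large biconnected graph carries a pairwise CDN that needs a large factor, even if the new scopes ignore the graph.

### 1.1 Example: A valid network whose functions cannot be repaired

Let exactly one of three binary variables equal 0, each with probability $1/3$. This is Shearer's distribution on a triangle. On $\{0,1\}^3$ its CDF is $\phi(x_1,x_2)\phi(x_2,x_3)\phi(x_1,x_3)$, where
$$\phi(0,0)=0,\qquad \phi(0,1)=\phi(1,0)=1/\sqrt3,\qquad \phi(1,1)=1.$$
The mixed difference of $\phi$ is $1-2/\sqrt3<0$.

No other choice of pairwise functions removes this defect. Suppose that $\mathbf X$ were a maximum of independent pairs, and let $p_{uv}$ be the probability that the pair $\{u,v\}$ sends a value at most 0 to $u$. Two zeros never occur together, so $p_{uv}+p_{vu}\le1$. The product of the six probabilities is then at most $1/64$, but it must equal $1/27$.

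Here one factor with three arguments repairs the network. We will see that no fixed number of arguments repairs all cycles.

## 2 CDNs and products of distribution functions

Let $V$ index $n\ge2$ variables, and let $\mathcal C$ be a family of subsets of $V$, called *scopes*. The graph $G=(V,E)$ joins two variables when they share a scope. We assume that $G$ is connected. A *block* is a maximal connected subgraph with no cut vertex of its own.

A *CDF on* $D\subseteq V$ is the distribution function of a random vector in $[-\infty,\infty)^D$. We allow $-\infty$ because [12] does not require every local function to tend to zero. A product $\prod_D F_D(\mathbf x_D)$ of CDFs is the CDF of
$$X_v=\max_{D\ni v}Y^D_v,\qquad \mathbf Y^D\sim F_D\text{ independent}. \tag{1}$$

**Definition.** *A CDN on $\mathcal C$ is a CDF of the form $\prod_{c\in\mathcal C}\phi_c(\mathbf x_c)$, with arbitrary functions $\phi_c\ge0$. A family $\mathcal D$ of subsets of $V$ **suffices** for $\mathcal C$ if every CDN on $\mathcal C$ is a product of CDFs on members of $\mathcal D$. Let $s(\mathcal C)$ be the least $k$ for which the family of all sets of size at most $k$ suffices. Let $b(\mathcal C)$ be the number of vertices in a largest block of $G$.*

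**Theorem (Main).** *For every connected network:*

*(a) The blocks suffice, so $s(\mathcal C)\le b(\mathcal C)$.*

*(b) The following lower bounds hold.*

| Condition on $G$ | Bound |
|---|---|
| treewidth $k$ | $s(\mathcal C)\ge k+1$ |
| contains $K_{2,m}$ | $s(\mathcal C)\ge m$ |
| contains a subdivision of $K_{2,m}$ | $s(\mathcal C)\ge m/2$ |
| contains a cycle of length $L$ | $s(\mathcal C)>\log_2(L/6)$ |

*(c) Over any class of connected networks, $s$ is bounded if and only if $b$ is bounded.*

*(d) $\mathcal C$ suffices for itself if and only if the bipartite graph of variables and maximal scopes is a tree.*

The lower bounds use pairwise CDNs whose densities are positive on the negative orthant. We say that $\mathcal D$ suffices for a graph if it suffices for the edge set.

It is enough to prove each lower bound on a subgraph. A CDN on the edges of a subgraph with vertex set $V'$ extends to a CDN on $\mathcal C$ by adding independent variables. Marginalizing (1) back to $V'$ replaces each $D$ by $D\cap V'$.

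## 3 Splitting a CDN at a variable

For a partition $V=A\cup\{v\}\cup B$, say that $F$ *splits at* $(A,v,B)$ if, identically,
$$F(\mathbf x_A,t,\mathbf x_B)F(\mathbf x'_A,t,\mathbf x'_B)=F(\mathbf x_A,t,\mathbf x'_B)F(\mathbf x'_A,t,\mathbf x_B). \tag{2}$$
This says that $\mathbf X_A$ and $\mathbf X_B$ are independent given $X_v\le t$, a property of CDNs studied in [13]. It holds for a CDN whenever no edge joins $A$ to $B$.

**Lemma (Splitting).** *If a CDF $F$ splits at $(A,v,B)$, then $F=F_1(\mathbf x_A,x_v)F_2(x_v,\mathbf x_B)$ for CDFs $F_1,F_2$. For all but at most one $t$, the sections $F_1(\cdot,t)$ and $F_2(t,\cdot)$ are multiples of $F(\cdot,t,\infty)$ and $F(\infty,t,\cdot)$, respectively.*

*Proof.* Let $F_v$ be the CDF of $X_v$ and let $T=\{t:F_v(t)>0\}$. For $t\in T$, let $\alpha_t,\beta_t$ be the laws of $\mathbf X_A,\mathbf X_B$ given $X_v\le t$. For $t<t'$ in $T$, equation (2) gives the inequality of measures
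$$F_v(t)\,\alpha_t\otimes\beta_t\le F_v(t')\,\alpha_{t'}\otimes\beta_{t'}. \tag{3}$$
Let $d_\alpha(t,t')$ be the least $d$ with $\alpha_t\le e^d\alpha_{t'}$, and define $d_\beta$ likewise. These numbers are finite and nonnegative, and satisfy the triangle inequality. Evaluating (3) on product sets gives
$$d_\alpha(t,t')+d_\beta(t,t')\le\log\frac{F_v(t')}{F_v(t)}.$$

Let $L(t,t')$ be the supremum of $\sum_i d_\alpha(t_i,t_{i+1})$ over finite partitions of $[t,t']$. Refining a partition cannot decrease the sum, so $L$ is additive over adjacent intervals. Sum the last inequality over a partition and apply the triangle inequality to $d_\beta$. This gives
$$L(t,t')+d_\beta(t,t')\le\log\frac{F_v(t')}{F_v(t)}. \tag{4}$$

Put $g(t)=\exp(-\lim_{t'\to\infty}L(t,t'))$ and $h=F_v/g$. The measures $g(t)\alpha_t$ are nondecreasing in $t$ because $d_\alpha\le L$. The measures $h(t)\beta_t$ are nondecreasing by (4). Also by (4), their masses are right-continuous and tend to 1.

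Set both measures to zero below $\inf T$. If $\inf T$ is finite and not in $T$, define them there by right limits. The functions
$$F_1(\mathbf x_A,t)=g(t)\alpha_t\{\cdot\le\mathbf x_A\},\qquad F_2(t,\mathbf x_B)=h(t)\beta_t\{\cdot\le\mathbf x_B\},$$
extended in this way, are right-continuous, have nonnegative mixed differences and tend to 1. They are therefore CDFs. Their product equals $F$ for $t\in T$ and for $t<\inf T$, hence everywhere by right continuity. $\square$

**Theorem (Blocks).** *Let $F$ be a CDF that splits at every $(A,v,B)$ for which no edge of $G$ joins $A$ to $B$. Then $F$ is a product of CDFs on the blocks of $G$.*

*Proof.* We use induction on $n$. If $G$ is a block there is nothing to prove. Otherwise choose such a partition with $A,B$ nonempty, and apply the lemma. The blocks of $G$ are those of $G[A\cup\{v\}]$ and $G[B\cup\{v\}]$, so it remains to check the hypothesis for $F_1$, the case of $F_2$ being symmetric.

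A partition $(A',v',B')$ of $A\cup\{v\}$ with no edge between $A'$ and $B'$ extends to $G$: add $B$ to the side containing $v$, or to either side if $v'=v$. Hence the marginal $F(\mathbf x_A,x_v,\infty)$ splits at $(A',v',B')$. Identity (2) survives multiplication by a function of $x_v$, and right limits in $x_v$. So $F_1$ splits there too. $\square$

For a valid tree CDN with finite tables, this is one pass of messages from the leaves to the root. The message $g$ is determined by $g(t-1)/g(t)=\min_{\mathbf a}\alpha_t(\mathbf a)/\alpha_{t-1}(\mathbf a)$, with the minimum over the support of $\alpha_{t-1}$. In particular, every tree CDN can be sampled through (1).

## 4 An obstruction to small factors

The probability of a box under (1) is a sum of products, with one term for each record of which vectors attain the maxima. The number of terms does not depend on the number of states. We exploit this with a Ramsey argument, following the idea of Chandra, Furst and Lipton's lower bound for the Exactly-$N$ communication problem [3]. We need a version that survives limits.

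Write $\mathcal Q=\{0,\dots,H\}^m$ and $|\mathbf z|=\sum_i z_i$. A function of $\mathbf z$ is *blind* if there is a coordinate on which it does not depend.

**Lemma (Obstruction).** *For all $n,m$ there is $H=H(n,m)$ with the following property. Let $f\ge0$ on $\mathcal Q$ vanish when $|\mathbf z|=H$ and be positive when $|\mathbf z|<H$. Let $p_1,p_2,\dots$ be densities on $\mathbb R^V$, with $p_j$ continuous at points $\mathbf x^j(\mathbf z)$, $\mathbf z\in\mathcal Q$. Suppose that*

1. *$\mathbf x^j_D(\mathbf z)$ is blind for every $j$ and every $D\in\mathcal D$;*
2. *$c_jp_j(\mathbf x^j(\mathbf z))\to f(\mathbf z)$ for some constants $c_j>0$.*

*Then some $p_j$ has positive total variation distance from the set of products of CDFs on $\mathcal D$.*

*Proof.* Let $R=2^{n^2}$. Let $\mathcal K$ be the closure of the set of sums of $R$ functions on $\mathcal Q$, each a product of nonnegative blind functions. It is closed under positive scaling.

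We choose $H$ by the Graham–Rothschild theorem [8], in the following form. For $H$ large enough in terms of $m$ and $R$, color with $R$ colors the words of length $H$ over $\{1,\dots,m,*\}$ that contain a $*$. Then one can choose disjoint nonempty position sets $I_1,\dots,I_m$, and letters from $\{1,\dots,m\}$ at all other positions, so that all completions that are constant on each $I_i$ and contain a $*$ have the same color.

First we show that $f\notin\mathcal K$. Otherwise, passing to a subsequence, $f=\sum_{r\le R}g_r$ with each $g_r$ a limit of products of nonnegative blind functions. On any box $\prod_i\{z_i,z_i'\}$, a blind function has the same product over the even corners as over the odd corners. This identity passes to products and limits, hence to each $g_r$.

Color a word with letter counts $\mathbf z$ by an index $r$ with $g_r(\mathbf z)>0$. One exists because $|\mathbf z|<H$. Filling each $I_i$ with either $i$ or $*$ gives a box whose top corner has $|\mathbf z|=H$, with one $g_r$ positive at all other corners. The corner identity makes $g_r$ positive at the top corner as well. This contradicts $f=0$ there.

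Next let $J(\mathbf z)=\prod_vJ_v(\mathbf z)$ be the half-open cube of a fixed side length centered at $\mathbf x^j(\mathbf z)$. Order $\mathcal D$. Under (1), partition the event $\mathbf X\in J(\mathbf z)$ by recording, for each $v$, the first $D$ with $Y^D_v\in J_v(\mathbf z)$. There are at most $R$ records. Each imposes a separate condition on each $\mathbf Y^D$, involving only the intervals indexed by $D$. Thus $\mathbf z\mapsto\Pr\{\mathbf X\in J(\mathbf z)\}$ belongs to $\mathcal K$.

If every $p_j$ were a total variation limit of such models, its cube probabilities would also belong to $\mathcal K$. Shrinking the cubes and then letting $j\to\infty$ would give $f\in\mathcal K$. $\square$

### 4.1 CDNs built from matching polynomials

For edge weights $\mathbf w\ge0$ and $S\subseteq V$, define
$$Z_S(\mathbf w)=\sum_{M\text{ matching of }G[S]}(-1)^{|M|}\prod_{e\in M}w_e .$$
Call $\mathbf w$ *admissible* if $Z_S(\mathbf w)\ge0$ for every $S$. The next facts are standard [11, 16], and we include their short proofs.

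**Lemma (Critical weight).** *If $\mathbf w$ is admissible, then every $Z_S$ is nonincreasing in each weight on $[0,\mathbf w]$, and $Z_S(\tau\mathbf w)>0$ for $0\le\tau<1$. There is a constant weight $\lambda>0$ at which $Z_V=0$ and $Z_S>0$ for all $S\ne V$.*

*Proof.* Monotonicity follows by induction on $|S|$ from $\partial Z_S/\partial w_{uv}=-Z_{S-u-v}$. The polynomial $Z_S(\tau\mathbf w)$ is then nonnegative and nonincreasing on $[0,1]$, and equals 1 at $\tau=0$. So it cannot vanish before $\tau=1$.

Let $\lambda$ be the least constant weight at which some $Z_S$ vanishes, and let $S$ be any minimal such set. If $S\ne V$, choose a neighbor $v\notin S$ of $S$. Then $Z_{S+v}=-\lambda\sum_{u\in S,\,u\sim v}Z_{S-u}<0$, contradicting the choice of $\lambda$. $\square$

Our CDNs extend Gumbel's bivariate exponential law [9]. Put $t_v=\max(-x_v,0)$, fix $\delta>0$, and let
$$F(\mathbf x)=\exp\Big(-(1+\delta)\sum_vt_v-\sum_{uv\in E}W_{uv}\Big),\qquad W_{uv}=\int_0^{t_u}\!\!\int_0^{t_v}w_{uv}. \tag{5}$$
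Each function $w_{uv}\ge0$ is smooth, up to the boundary, on the cells of a finite rectangular grid. On the negative orthant, the product rule gives
$$\partial_{\mathbf x}[F]=F\cdot\prod_v\rho_v\cdot Z_V\Big(\Big(\frac{w_{uv}(t_u,t_v)}{\rho_u\rho_v}\Big)_{uv}\Big),\qquad \rho_v=1+\delta+\sum_{u\sim v}\frac{\partial W_{uv}}{\partial t_v}. \tag{6}$$
The function $F$ is continuous, equals 1 at the origin and tends to 0 as any $t_v\to\infty$. So whenever (6) is positive, $F$ is a CDN on $E$ with density (6).

We now give each vertex a finite set of *labels*, and declare some pairs of labels on each edge to be *mismatches*. A labeling is *consistent* if it has no mismatch.

**Lemma (Labels).** *Let $H=H(n,m)$. Assign to each pair that is not a mismatch a weight $w^\eta_{uv}(y_u,y_v)$ that tends to $\lambda$ as $\eta\downarrow0$. Suppose that*

1. *$Z_V(\mathbf w^\eta(\mathbf y))\ge0$ for all consistent $\mathbf y$ and all small $\eta$;*
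2. *there are consistent labelings $\mathbf y(\mathbf z)$, $\mathbf z\in\mathcal Q$, with $\mathbf y_D(\mathbf z)$ blind for every $D\in\mathcal D$, and constants $c_\eta>0$ such that $c_\eta Z_V(\mathbf w^\eta(\mathbf y(\mathbf z)))\to(|\mathbf z|-H)^2$.*

*Then $\mathcal D$ does not suffice for $G$.*

*Proof.* For each vertex, divide $[0,\delta]$ into one interval per label. In (5), let $w_{uv}(t_u,t_v)$ be the weight of the corresponding labels. Let it be zero at a mismatch, or if either argument exceeds $\delta$.

At a point of $\{0,\lambda\}^E$, every $Z_S$ with $S\neq V$ is positive by monotonicity. If some $w_{uv}=0$, then also $Z_V\ge\lambda Z_{V-u-v}(\lambda)>0$. By continuity and hypothesis 1, every weight vector that occurs is admissible when $\eta$ is small. Since $\rho_v\ge1+\delta$, expression (6) is positive.

As $\delta\to0$, both $F$ and the $\rho_v$ tend to 1 on $[0,\delta]^V$. The density at the center of the cell labeled $\mathbf y$ therefore tends to $Z_V(\mathbf w^\eta(\mathbf y))$. Let $\eta\to0$, with $\delta$ small enough for each $\eta$, and apply the Obstruction Lemma. $\square$

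## 5 Application: Networks that need large factors

From here on, $Z_S$ without an argument is evaluated at $\lambda$, except in the proof of the Long Paths Theorem.

### 5.1 Treewidth

A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas [17] proved that a graph of treewidth $k$ has a bramble such that every set meeting all its members has at least $k+1$ vertices.

**Theorem (Brambles).** *If $\mathcal D$ suffices for $G$ and $U_1,\dots,U_m$ is a bramble, then some $D\in\mathcal D$ meets every $U_i$.*

*Proof.* Suppose not. The label of $v$ lists a number in $\{0,\dots,H\}$ for each $i$ with $v\in U_i$. Adjacent labels mismatch if they disagree on a common index. Since each $U_i$ is connected, the consistent labelings correspond to the vectors $\mathbf z\in\mathcal Q$. Each $D$ misses some $U_i$, so its labels are blind.

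Any two numbers $z_i,z_j$ can be read from the labels on one edge. Hence $(|\mathbf z|-H)^2=\sum_{uv\in E}h_{uv}(y_u,y_v)$ for suitable functions $h_{uv}$. Take
$$w^\eta_{uv}=\lambda-\frac{\eta h_{uv}+\eta^{3/2}}{Z_{V-u-v}}.$$
Then $Z_V(\mathbf w^\eta)=\eta(|\mathbf z|-H)^2+|E|\eta^{3/2}+O(\eta^2)$, and the Labels Lemma gives a contradiction. $\square$

### 5.2 Parallel paths

In the next two constructions, the numbers $z_i$ and $z_j$ never meet on an edge. Two hub variables each accumulate a sum through differentiation, and the density multiplies the two sums.

**Theorem (Short paths).** *If $\mathcal D$ suffices for $K_{2,m}$, then some $D\in\mathcal D$ contains all $m$ middle vertices.*

*Proof.* Call the hubs $o,o'$ and the middle vertices $1,\dots,m$. Let $\omega>0$ solve
$$\omega'=\frac{\omega}{1+\omega},\qquad (1+\omega(0))^2=1+\frac1m.$$
Then $\omega$ increases to infinity, $\omega(0)^2<1/m$, and $\int_0^t\omega=\omega(t)+\omega(t)^2/2-1/(2m)$.

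In (5), take $w_{oi}(t_o,t_i)=\mathbf 1[t_o\le\delta]\,\omega(t_i)$, and the same for $o'$. Write
$$\omega_i=\omega(t_i),\qquad q=\sum_i\omega_i^2,\qquad r=1+\sum_i\int_0^{t_i}\omega=\sum_i\omega_i+\frac{1+q}2.$$
Consider the weights $\omega_i/r$ on both edges at $i$. For the hubs together with a set $I$ of middle vertices, the matching polynomial is
$$r^{-2}\Big[\Big(r-\sum_{i\in I}\omega_i\Big)^2-\sum_{i\in I}\omega_i^2\Big]\ \ge\ \frac{(1+q)^2-4q}{4r^2}=\frac{(1-q)^2}{4r^2},$$
with equality when $I$ is everything. With one hub it is $1-\sum_{i\in I}\omega_i/r>0$. So these weights are admissible.

A hub has $\rho=r+\delta$ when its $t$ is below $\delta$, and its edge weights vanish otherwise. Also $\rho_i\ge1+\delta$. Hence (6) is positive.

Choose $c$ with $\omega(0)^2<c<1/m$. Define $\mathbf x(\mathbf z)$ by $t_o=t_{o'}=\delta/2$ and $\omega(t_i)^2=c+(1-mc)z_i/H$. As $\delta\to0$, the density there tends to
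$$\tfrac14e^{-\sum_it_i}(1-q)^2=\tfrac14e^{-\sum_it_i}(1-mc)^2(1-|\mathbf z|/H)^2.$$
If every $D$ misses a middle vertex, the Obstruction Lemma applies. $\square$

**Theorem (Long paths).** *Let $G$ consist of $m$ internally disjoint paths between $o$ and $o'$, each with at least two interior vertices. If $\mathcal D$ suffices for $G$, then some $D\in\mathcal D$ meets the interior of every path.*

*Proof.* Consider weights near $\lambda$. Let $P=P_i$ be the interior of path $i$, with ends $u\sim o$ and $u'\sim o'$. Put
$$a_i=\frac{w_{ou}Z_{P-u}}{Z_P},\qquad a'_i=\frac{w_{o'u'}Z_{P-u'}}{Z_P},\qquad \kappa_i=a_ia'_i-\frac{w_{ou}w_{o'u'}Z_{P-u-u'}}{Z_P}.$$
Sorting matchings by the partners of the hubs gives
$$Z_V=\Big[\Big(1-\sum_ia_i\Big)\Big(1-\sum_ia'_i\Big)-\sum_i\kappa_i\Big]\prod_iZ_{P_i}. \tag{7}$$
The recurrence for path polynomials gives $Z_{P-u}Z_{P-u'}-Z_PZ_{P-u-u'}=\prod_{e\subseteq P}w_e$. Therefore
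$$\frac{\kappa_i}{a_ia'_i}=\frac{\prod_{e\subseteq P}w_e}{Z_{P-u}Z_{P-u'}}.$$
This ratio is continuous and strictly increasing in each interior weight, and does not involve the two end weights. By adjusting one interior weight and then the end weights, we can realize any small change of $(a_i,a_i',\kappa_i)$ with a small change of weights.

Give interior vertices labels in $\{0,\dots,H\}$, with unequal adjacent labels mismatching. Give each hub a single label that mismatches nothing. In a consistent labeling, path $i$ carries one number $z_i$.

Let $\alpha,\alpha'$ be the two round brackets in (7) at $\lambda$, so that $\alpha\alpha'=\sum_i\kappa_i$. With $\xi_i=\eta(z_i-H/m)$, change $(a_i,a_i',\kappa_i)$ by $(-\xi_i,-\xi_i,(\alpha+\alpha')\xi_i)$. Writing $\xi=\sum_i\xi_i$, the square bracket becomes
$$(\alpha+\xi)(\alpha'+\xi)-\alpha\alpha'-(\alpha+\alpha')\xi=\eta^2(|\mathbf z|-H)^2.$$
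If every $D$ misses some $P_i$, the Labels Lemma applies. $\square$

### 5.3 A single cycle

A cycle has only two paths between any two vertices. We must make many numbers agree on its two halves, although no small set of variables may be able to read them all. We adapt the reflection recursion used for parametric shortest paths [2, 6, 15].

Every integer sequence of length one is *reflected*. If $\mathbf y$ is reflected and $d$ is an integer, then $\mathbf y$ followed by the reversal of $\mathbf y+d$ is reflected. A *chain sum* is a sum of functions, each depending on one entry or on two consecutive entries.

**Lemma (Reflection).** *Fix integers $\ell\ge0$ and $M\ge1$. On sequences of length $2^\ell$ over $\{-M,\dots,M\}$, there are a chain sum $B$ and a linear form $A(\mathbf y)=\sum_ga_gy_g$ with $\sum_ga_g=0$, such that*

1. *$B\ge A^2$, with equality exactly on reflected sequences;*
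2. *reflected sequences with the same value of $A$ differ by a constant.*

*Proof.* For $\ell=0$ take $A=B=0$. Given $A,B$ for length $N$, write a sequence of length $2N$ as $\mathbf y$ followed by the reversal of $\mathbf y'$. Let $d=y'_N-y_N$, a difference of consecutive entries, and let $C(\mathbf y)=\sum_ga_gy_g^2$. With primes denoting evaluation at $\mathbf y'$, define
$$A^*=\frac{A+A'}2+\epsilon d,\qquad B^*=\frac{B+B'}2+\epsilon(C'-C)+\epsilon^2d^2.$$
Then $A^*$ is linear with coefficient sum zero, $B^*$ is a chain sum, and
$$B^*-(A^*)^2=\frac{B-A^2}2+\frac{B'-A'^2}2+\frac{(A-A')^2}4+\epsilon\big[C'-C-d(A+A')\big].$$
The first three terms vanish together exactly when $\mathbf y$ is reflected and $\mathbf y'=\mathbf y+d$. In that case $C'-C=2dA$, so the last term vanishes too. There are finitely many other sequences, and on them the expression is positive for small $\epsilon>0$.

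On reflected sequences $A^*=A+\epsilon d$. For small $\epsilon$ this value determines both $A$ and $d$, which proves property 2. $\square$

**Theorem (Cycles).** *Let $G$ be a cycle of length $n\ge6\cdot2^\ell$. If $\mathcal D$ suffices for $G$, then some $D\in\mathcal D$ has more than $\ell$ vertices.*

*Proof.* Suppose that $|D|\le\ell$ for all $D\in\mathcal D$. Put $N=2^\ell$, $m=|\mathcal D|$ and $H=H(n,m)$.

*Labels.* Number the vertices $1,\dots,n$ around the cycle and divide the first $6N$ into consecutive triples. These vertices have labels in $\{-M,\dots,M\}$, with $M$ chosen below. Adjacent labels within a triple mismatch when unequal. All other vertices have a single label. A consistent labeling is thus a pair of sequences $\mathbf y,\mathbf y'$, on the first $N$ triples and the next $N$.

A reflected sequence $\mathbf y(\mathbf d)$ is specified by its first entry $d_0$ and the successive shifts $d_1,\dots,d_\ell$. Its entries are the linear forms $d_0+\sum_{j\in J}d_j$, one for each $J\subseteq\{1,\dots,\ell\}$. Since there are $\ell+1$ parameters, some integer linear form $\Lambda$ lies outside the span of every $\ell$ of these entries.

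In the labeling $\mathbf y=\mathbf y'=\mathbf y(\mathbf d)$, a set $D$ sees at most $\ell$ entries. Choose an integer vector $\mathbf e_D$ at which these entries vanish and $\Lambda$ does not. Rescale so that $\Lambda(\mathbf e_D)=K>0$ is the same for all $D$. Index the coordinates of $\mathbf z\in\mathcal Q$ by $\mathcal D$, and put $\mathbf d(\mathbf z)=\sum_Dz_D\mathbf e_D$. The labels on $D$ then do not depend on $z_D$, and $\Lambda(\mathbf d(\mathbf z))=K|\mathbf z|$. Choose $M$ to accommodate all these labels, and take $A,B$ from the Reflection Lemma.

*The target function.* Each $d_j$ with $j\ge1$ is a difference of consecutive entries, while $d_0$, $d_0+d_j$ and $d_0+d_i+d_j$ are entries. These quantities and their squares, with the constants, span the polynomials of degree at most two in $\mathbf d$. So some chain sum $T$ equals $(\Lambda(\mathbf d)-KH)^2$ on reflected sequences. Define
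$$\Phi(\mathbf y,\mathbf y')=B(\mathbf y)+B(\mathbf y')-2A(\mathbf y)A(\mathbf y')+\epsilon T(\mathbf y). \tag{8}$$
Without its last term this equals $(B-A^2)+(B'-A'^2)+(A-A')^2$, which is nonnegative, and positive unless $\mathbf y$ is reflected. Hence $\Phi\ge0$ for a small fixed $\epsilon>0$. On the labeling given by $\mathbf d(\mathbf z)$, we have $\Phi=\epsilon K^2(|\mathbf z|-H)^2$.

*The weights.* Only the product $AA'$ in (8) is not a sum of edge functions. We obtain it from the second-order behavior of $Z_V$.

Let $\theta=\pi/(2n)$. At the constant weight $(2\cos\theta)^{-2}$, a path on $k$ vertices has polynomial $\sin((k+1)\theta)/((2\cos\theta)^k\sin\theta)$. The cycle has polynomial $2\cos(n\theta)/(2\cos\theta)^n=0$. This weight is therefore $\lambda$. The value $Z_{V-v}$ does not depend on $v$. For $u<v$, the two remaining paths give
$$Z_{V-u-v}=\gamma\sin(2(v-u)\theta)=\gamma\det(\mathbf p_u,\mathbf p_v),\qquad \mathbf p_v=(\cos2v\theta,\sin2v\theta), \tag{9}$$
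for a constant $\gamma>0$.

Three distinct points of a circle are affinely independent. So on each triple we can choose numbers $r_v$, as functions of the label, with $\sum r_v=0$ and with $\sum r_v\mathbf p_v$ prescribed. Prescribe $(a_gy_g,0)$ on the triple carrying $y_g$, and $(0,-2a_gy'_g/\gamma)$ on the triple carrying $y'_g$. Put $r_v=0$ elsewhere.

By (9), distinct triples in the same half do not interact. On consistent labelings,
$$\sum_{u<v}r_ur_vZ_{V-u-v}=-2A(\mathbf y)A(\mathbf y')+\text{terms involving one label each}.$$
Hence $\Phi=\sum_{u<v}r_ur_vZ_{V-u-v}+\sum_{uv\in E}h_{uv}$ for suitable functions $h_{uv}$ of adjacent labels. Take
$$w^\eta_{uv}=\frac{\lambda}{(1+\eta r_u)(1+\eta r_v)}-\frac{\eta^2h_{uv}+\eta^{5/2}}{Z_{V-u-v}}.$$
With the first term alone, the matching polynomial is
$$\prod_v(1+\eta r_v)^{-1}\sum_{S\subseteq V}\eta^{|S|}Z_{V\setminus S}\prod_{v\in S}r_v.$$
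The terms with $|S|\le1$ sum to zero, because $Z_V=0$ and $\sum_vr_v=0$. Including the second term of the weights, we obtain
$$Z_V(\mathbf w^\eta)=\eta^2\Phi(\mathbf y,\mathbf y')+n\eta^{5/2}+O(\eta^3).$$
Both hypotheses of the Labels Lemma hold, so $\mathcal D$ does not suffice. $\square$

### 5.4 Proof of the Main Theorem

Part (a) is the Blocks Theorem. Part (b) follows from the four theorems above. In a subdivision of $K_{2,m}$, either at least half the paths have one interior vertex, or at least half have two or more.

For (c), we use the following fact [4, Proposition 9.4.2]: for every $r$, every sufficiently large 2-connected graph contains a cycle of length at least $r$ or a subdivision of $K_{2,r}$. With (b), unbounded $b$ forces unbounded $s$. The converse is (a).

For (d), if the bipartite graph is a tree, then the blocks are the maximal scopes and (a) applies. Conversely, suppose that $\mathcal C$ suffices for itself. Every scope is a clique of $G$, which has two consequences.

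- Every cycle of length at least four has a chord. Indeed, a division into three arcs is a bramble, and a scope meeting all three gives a triangle on the cycle's vertices.
- Opposite vertices of every 4-cycle are adjacent, by the Short Paths Theorem with $m=2$.

By induction on length, every cycle spans a clique: a chord $uv$ divides it into two cliques, and vertices on different sides are opposite in a 4-cycle through $u$ and $v$. So every block is a clique. Its single vertices form a bramble, so it lies in a scope. The maximal scopes are therefore exactly the blocks, whose incidence graph with the vertices is a tree. $\square$

The failure of small factors also persists under approximation.

**Corollary (Approximation).** *For every $k\ge1$ there are $\epsilon>0$ and a pairwise CDN on $K_{2,k+1}$ with the following property. The law of $N$ independent copies has total variation distance at least $1-2e^{-\epsilon^2N/(2k)}$ from every product of CDFs with at most $k$ arguments each.*

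*Proof.* The proof of the Short Paths Theorem gives a CDN at distance more than some $\epsilon>0$ from all such products. Let $P$ be the law of $N$ copies, and let $P'$ be any such product on all their variables. The marginal of $P'$ on each copy is again such a product. So each copy $j$ has an event $E_j$ with $P'(E_j)\ge P(E_j)+\epsilon$.

Under $P'$, each independent vector in (1) affects at most $k$ of these events. For $N$ events with this property, the number that occur exceeds its mean by $\tau N$ with probability at most $e^{-2\tau^2N/k}$, and the same holds for the lower tail [7]. Apply this bound with $\tau=\epsilon/2$ under $P$ and under $P'$. $\square$

## 6 Discussion and future work

Requiring the local functions of a CDN to be CDFs loses nothing on trees, which are the networks for which the derivative-sum-product algorithm was derived [12]. On every other connected network without nested scopes it excludes some valid models. Enlarging the factors to a bounded size recovers them only when the blocks are already bounded. This is not a pathology of vanishing densities. The local functions in (5) are positive and nondecreasing in each argument, and the joint densities are positive on the negative orthant.

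We have not determined how fast $s$ must grow with $b$. For $K_{2,m}$ it lies between $m$ and $m+2$, but for a cycle of length $n$ we know only that it lies between $\log_2(n/6)$ and $n$. Our lower bounds use continuous variables, and the Ramsey argument gives no useful value of $\epsilon$ in the corollary. It remains open which graphs need large factors when the number of states is fixed.
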